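# A Three-Point Proof of the Bahadur Representation for Relevance Weighted Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a weighted sample quantile of independent observations whose distributions may differ. Hu and Zidek (1993) showed that it is linear in the weighted empirical distribution function, up to an almost sure remainder $O(K_n^{-3/4}(\log K_n)^{3/4})$, where $K_n$ is the effective sample size. They assume local smoothness, a density bounded away from zero at the quantile, and two conditions on the weights. We give a short, self-contained proof under the same hypotheses. The sample is generated in two stages, and given the first stage the empirical distribution function has to be examined at only three points. No grid, oscillation bound or preliminary rate for the estimator is needed. The argument also gives a finite sample exponential bound for the remainder.

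*Keywords:* Bahadur representation; weighted quantile; relevance weighting; triangular array; conditioning.

## 1 Introduction

Suppose independent observations come from several populations and are weighted by their relevance to a population of interest, as in kernel smoothing. A quantile of the weighted sample is a nonlinear function of the data. Its large sample behaviour is easiest to study once it has been approximated by a weighted sum of indicators.

Bahadur (1966) found such an approximation for independent and identically distributed (iid) observations with equal weights, and Kiefer (1967) determined the exact order of its error. Hu and Zidek (1993, Theorem 5) extended the approximation to triangular arrays with unequal weights and distributions. That theorem is our subject.

The difficulty is that the empirical distribution function must be evaluated at a point which depends on the data. Bahadur's remedy, followed by Serfling (1980) and by Hu and Zidek, is to locate the sample quantile in a shrinking interval and then control the empirical process at all points of that interval, using an increasingly fine grid. Later upper bounds, such as those of Wendler (2010) and Ahidar-Coutrix (2026) in other settings, also pass through a uniform oscillation bound. Ghosh (1971) avoids this step, but obtains only a remainder $o_P(n^{-1/2})$, for iid data. The short proof of Einmahl (1996) concerns the lower bound in the iid theorem that is uniform over quantile levels.

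We remove the dependence on the data by conditioning. First draw every observation conditioned to miss a small window around the population quantile. Then move each one into the window with the small probability that restores its distribution. Given the first stage, the mean of the empirical distribution function on the window is *exactly the population distribution function plus a constant*, and little variance is left. The first stage therefore tells us where to look for the sample quantile, and it suffices to check one point on each side.

The ingredients have precedents. Trapping a quantile between two points by monotonicity is the device of Ghosh (1971). Splitting a law into its parts inside and outside a small set is standard for local empirical processes (see Einmahl and Mason 1997), and the two stages resemble "sprinkling" in random graph theory. Ferger and Vogel (2015) prove a related asymptotic independence of local and global empirical processes. Closest to our argument, Ahidar-Coutrix (2026) conditions on the observations outside a small slab to prove *lower* bounds for iid directional quantiles, and refers to Deheuvels and Mason (1990) and Einmahl (1996) for the one-dimensional case. We have not seen the exact shift identity, (5) below, used to prove the upper bound.

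Section 2 fixes notation and Section 3 states the results. Section 4 applies them to smoothing, and Section 5 compares the new proof with the old. The proofs are in Section 6.

## 2 The Weighted Distribution and Its Quantiles

For each $n$, let $X_{n1},\dots,X_{nn}$ be independent, with distribution functions $F_{n1},\dots,F_{nn}$. Nothing is assumed about the dependence between rows. Let $p_{n1},\dots,p_{nn}$ be nonnegative constants with sum 1, and fix $0<p<1$. Writing $I(\cdot)$ for an indicator, we use:

- the weighted empirical distribution function and its mean,
$$F_n(x)=\sum_{i=1}^n p_{ni}I(X_{ni}\le x),\qquad \bar F_n(x)=\sum_{i=1}^n p_{ni}F_{ni}(x);$$
- their $p$th quantiles,
$$\hat\xi_{np}=\inf\{x:F_n(x)\ge p\},\qquad \xi_{p(n)}=\inf\{x:\bar F_n(x)\ge p\};$$
- the effective sample size and the largest weight,
$$K_n=\Big(\sum_{i=1}^n p_{ni}^2\Big)^{-1},\qquad m_n=\max_{1\le i\le n}p_{ni}.$$

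Where $\bar F_n$ has a derivative, we denote it by $\bar f_n$.

## 3 Asymptotic Representation Theory

Define the remainder $R_n$ by
$$\hat\xi_{np}=\xi_{p(n)}+\frac{p-F_n(\xi_{p(n)})}{\bar f_n(\xi_{p(n)})}+R_n .$$

**Theorem 1** (Hu and Zidek 1993, Theorem 5). *Suppose there are positive constants $\delta,B,c,c^*,M$, not depending on $n$ or $i$, such that:*

1. *$\bar F_n$ is twice differentiable, with $|\bar F_n''(x)|\le B$, for $|x-\xi_{p(n)}|<\delta$;*
2. *$\bar f_n(\xi_{p(n)})\ge c$;*
3. *$\sum_{n=1}^\infty K_n^{-c^*}<\infty$;*
4. *each $F_{ni}$ is differentiable, with $F_{ni}'(x)\le M$, for $|x-\xi_{p(n)}|<\delta$;*
5. *$m_n=o(K_n^{-3/4}(\log K_n)^{-1/4})$.*

*Then, with probability 1,*
$$R_n=O\big(K_n^{-3/4}(\log K_n)^{3/4}\big),\qquad n\to\infty .$$

We have corrected two misprints in the original statement, "$0<p<0$" and "$\le\infty$" in condition 3. We have also made explicit that the neighbourhoods and bounds in conditions 1 and 4 are uniform in $n$, which is how the original proof uses them.

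Theorem 1 follows from an inequality for a single row, in which conditions 3 and 5 play no part.

**Theorem 2** *Under conditions 1, 2 and 4 there are positive constants $h_0$ and $C$, depending only on $\delta,B,c,M$, such that*
$$P\Big(|R_n|>C\big\{(u/K_n)^{3/4}+m_nu\big\}\Big)\le 8e^{-u}$$
*for every $n$ and every $u>0$ satisfying $\max\{(u/K_n)^{1/2},\,m_nu\}\le h_0$.*

Theorem 1 corresponds to $u=c^*\log K_n$. Other choices of $u$ give the following.

**Corollary 1** *Assume conditions 1, 2 and 4.*

*a) If $K_n\to\infty$, then $R_n=O_P(K_n^{-3/4}+m_n)$.*

*b) If $m_n\log n\to0$, then $R_n=O\big((K_n^{-1}\log n)^{3/4}+m_n\log n\big)$ with probability 1.*

## 4 An Application

**Example 1 (Quantile smoothing).** *Let $X_{ni}=g(t_{ni})+e_{ni}$, where the design points $t_{ni}$ are fixed and $g$ is bounded. Let the errors in each row be iid with a fixed density that is positive, bounded, and has a bounded derivative. Suppose at most $N_n$ weights are nonzero and $m_n=O(1/N_n)$, where $N_n\to\infty$.*

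**Analysis of Example 1.** Conditions 1 and 4 are inherited from the error density. The quantile $\xi_{p(n)}$ lies within $\sup|g|$ of the $p$th error quantile. Condition 2 follows, since the error density has a positive minimum on each compact interval.

Because $1/m_n\le K_n\le N_n$, Corollary 1 gives $R_n=O_P(N_n^{-3/4})$. If $N_n/\log n\to\infty$, it also gives $R_n=O((N_n^{-1}\log n)^{3/4})$ with probability 1. This includes windows as small as $N_n\sim(\log n)^2$, for which condition 3 fails.

## 5 Discussion

The original proof of Theorem 1 has three main parts. It finds an almost sure rate for $\hat\xi_{np}-\xi_{p(n)}$, by way of Hoeffding's inequality. It bounds the oscillation of $F_n-\bar F_n$, using Bernstein's inequality on a grid of order $K_n^{1/4}(\log K_n)^{1/2}$ points. Finally, it bounds the overshoot $F_n(\hat\xi_{np})-p$.

None of these is needed below. We never evaluate $F_n$ at $\hat\xi_{np}$, and we take no supremum of a random process. One elementary inequality is applied four times, whatever the sample size. This is why Theorem 2 has the constant 8 in place of a power of $K_n$, and why Corollary 1 a) has no logarithm.

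The choice of what to condition on matters. For iid data with equal weights, a classical device is to condition on which observations fall below the population quantile. In the present setting the conditional mean of $F_n$ would then have a random shape, depending on the individual $F_{ni}$, and would itself need to be controlled. The two-stage construction leaves only a random additive constant.

The argument relies on independence within rows and treats one level $p$. It does not give Kiefer's iterated logarithm rate for a single iid sequence. As in the original theorem, the expansion is about $\xi_{p(n)}$, so any bias relative to a target population is a separate matter.

## 6 Proofs of the Theorems

Until the end of the proof of Theorem 2 we fix $n$ and write $X_i,F_i,p_i,K,m$ for $X_{ni},F_{ni},p_{ni},K_n,m_n$. We also put $\xi=\xi_{p(n)}$ and $f=\bar f_n(\xi)$.

The only inequality we need is a crude form of Bernstein's. We include its standard proof.

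**Lemma 1** *Let $V_1,\dots,V_n$ be independent, with $EV_i=0$, $|V_i|\le1$ and $EV_i^2\le v$. If $u>0$ and $s\ge\max\{(vu/K)^{1/2},mu\}$, then*
$$P\Big(\Big|\sum_i p_iV_i\Big|\ge2s\Big)\le2e^{-u}.$$

**Proof.** Put $\lambda=u/s$, so that $|\lambda p_iV_i|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E\exp\Big(\pm\lambda\sum_i p_iV_i\Big)\le\prod_i(1+\lambda^2p_i^2v)\le e^{\lambda^2v/K}\le e^u .$$
By Markov's inequality, each tail has probability at most $e^{u-2\lambda s}=e^{-u}$. □

**Proof of Theorem 2.** Set
$$h=\max\{(u/K)^{1/2},mu\},\qquad a=5h/c,\qquad v=2Ma,\qquad s=\max\{v^{1/2}h,\ mu,\ Ba^2\}.$$
Choose $h_0\le1$ so small that $h\le h_0$ implies $a<\delta$, $v<1$ and $Ba^2\le h$. Then $s\le h$. Moreover $v^{1/2}h$ and $Ba^2$ are at most constant multiples of $h^{3/2}$, and $h^{3/2}\le(u/K)^{3/4}+mu$. It therefore suffices to prove
$$P(|R_n|>5s/c)\le8e^{-u}. \tag{1}$$

Let $J=[\xi-a,\xi+a]$ be the window. By condition 4,
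$$\epsilon_i:=P(X_i\in J)\le v<1. \tag{2}$$
Continuity gives $\bar F_n(\xi)=p$, so by condition 1 and Taylor's theorem,
$$|\bar F_n(x)-p-f\cdot(x-\xi)|\le Ba^2\le s,\qquad x\in J. \tag{3}$$

*Step 1: two stages.* Statement (1) depends only on the law of the row, so we may construct the row as follows, independently for each $i$. Draw $Y_i$ from $F_i$ conditioned on the complement of $J$. With probability $1-\epsilon_i$, put $X_i=Y_i$. Otherwise draw $X_i$ from $F_i$ conditioned on $J$. Then $X_i$ has distribution $F_i$. Write $Y=(Y_1,\dots,Y_n)$.

Since $Y_i\notin J$, we have $I(Y_i\le x)=I(Y_i\le\xi)$ for every $x\in J$. Hence, for $x\in J$,
$$P(X_i\le x\mid Y)=(1-\epsilon_i)I(Y_i\le\xi)+F_i(x)-F_i(\xi-a)=F_i(x)+Z_i, \tag{4}$$
where $Z_i=(1-\epsilon_i)I(Y_i\le\xi)-F_i(\xi-a)$ does not depend on $x$. With $Z=\sum_i p_iZ_i$, this gives
$$E[F_n(x)\mid Y]=\bar F_n(x)+Z,\qquad x\in J. \tag{5}$$
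The $Z_i$ are independent and bounded by 1 in absolute value. Taking expectations in (4) shows that they have mean zero. Lemma 1, with $1$ and $h$ in place of $v$ and $s$, yields
$$P(|Z|\ge2h)\le2e^{-u}. \tag{6}$$

Now fix the value of $Y$ and a point $x\in J$. The indicators $I(X_i\le x)$ are conditionally independent. The $i$th differs from the constant $I(Y_i\le x)$ with probability at most $\epsilon_i$, so by (2) its conditional variance is at most $v$. Lemma 1, applied to the conditionally centred indicators, and (5) give
$$P\big(|F_n(x)-\bar F_n(x)-Z|\ge2s\ \big|\ Y\big)\le2e^{-u}. \tag{7}$$
As $Y$ is held fixed, the point $x\in J$ in (7) may depend on $Y$.

*Step 2: three points.* Consider $\xi$ and the two points
$$x_\pm=\xi+\frac{-Z\pm3s}{f},$$
which are functions of $Y$. When $|Z|<2h$ they lie in $J$, because $s\le h$ and $f\ge c$. By (6) and three applications of (7), with probability at least $1-8e^{-u}$ we have both $x_\pm\in J$ and
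$$|F_n(x)-\bar F_n(x)-Z|<2s\qquad\text{for } x=x_-,\ \xi,\ x_+. \tag{8}$$

Suppose this event occurs. By (3), $\bar F_n(x_\pm)+Z$ is within $s$ of $p\pm3s$. So (8) gives
$$F_n(x_-)<p<F_n(x_+).$$
Consequently $x_-\le\hat\xi_{np}\le x_+$, that is, $|f\cdot(\hat\xi_{np}-\xi)+Z|\le3s$. At $x=\xi$, (8) reads $|F_n(\xi)-p-Z|<2s$. Adding, we find that $Z$ cancels:
$$f\,|R_n|=\big|\{f\cdot(\hat\xi_{np}-\xi)+Z\}+\{F_n(\xi)-p-Z\}\big|\le5s .$$
Since $f\ge c$, this proves (1). □

**Proof of Theorem 1.** Condition 3 implies $K_n\to\infty$. Take $u_n=c^*\log K_n$. Then $u_n/K_n\to0$, and condition 5 gives $m_nu_n=o(K_n^{-3/4}(\log K_n)^{3/4})$. Theorem 2 thus applies for all large $n$ and shows that, for some constant $C'$,
$$P\big(|R_n|>C'K_n^{-3/4}(\log K_n)^{3/4}\big)\le8K_n^{-c^*}.$$
These probabilities are summable by condition 3, and the Borel–Cantelli lemma finishes the proof. □

**Proof of Corollary 1.** Note that $m_n^2\le1/K_n\le m_n$. In a), the first inequality gives $m_n\to0$, so Theorem 2 applies to each fixed $u\ge1$ for all large $n$. Thus
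$$\limsup_{n\to\infty} P\big(|R_n|>Cu(K_n^{-3/4}+m_n)\big)\le8e^{-u},$$
which is the assertion. In b), the second inequality gives $K_n^{-1}\log n\to0$. Apply Theorem 2 with $u=2\log n$, and then the Borel–Cantelli lemma. □

## References

[1] Ahidar-Coutrix, A. (2026). Bahadur–Kiefer theory for the sliced quantile process. arXiv:2612.23403.

[2] Bahadur, R.R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

[3] Deheuvels, P. and Mason, D.M. (1990). Bahadur–Kiefer-type processes. *Ann. Probab.* 18, 669–697.

[4] Einmahl, J.H.J. (1996). A short and elementary proof of the main Bahadur–Kiefer theorem. *Ann. Probab.* 24, 526–531.

[5] Einmahl, U. and Mason, D.M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Relat. Fields* 107, 283–311.

[6] Ferger, D. and Vogel, D. (2015). Weak convergence of the empirical process and the rescaled empirical distribution function in the Skorokhod product space. arXiv:1506.04324.

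[7] Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42, 1957–1961.

[8] Hu, F. and Zidek, J.V. (1993). A relevance weighted nonparametric quantile estimator. Department of Statistics, University of British Columbia.

[9] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

[10] Serfling, R.J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley, New York.

[11] Wendler, M. (2010). Bahadur representation for U-quantiles of dependent data. arXiv:1004.2581.
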